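# The oracle complexity of policy evaluation with linear function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many evaluations of the temporal difference (TD) operator and its adjoint are needed to evaluate a policy with known linear features. For effective horizon $H=1/(1-\gamma)$, $d$ features and $D\ge H^3$ states, the worst-case answer is
$$\min\{d,\ (H\log D)^{1/3}+\log D\}.$$
The hidden factors are polylogarithmic in $d$, $H$ and the condition number $\kappa$ of the features. Li, Lan and Pananjady proved an upper bound of order $\kappa H$ and a lower bound of order $H$ for linear-span methods, and asked what holds under function approximation. For general algorithms neither factor is necessary: the exponent of the horizon is $1/3$, and $\kappa$ costs only logarithms. Our lower bound applies to every randomized algorithm. Our algorithm learns a spectral-norm model of the TD operator from oracle calls and uses it inside operator extrapolation. Run on i.i.d. or Markovian samples, it attains the instance-optimal stochastic error with the same number of calls. The results concern oracle calls; the work between calls consists of semidefinite programs whose size grows with $D$.

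## 1 Introduction

Policy evaluation is the task of estimating the discounted value of each state under a fixed policy. When there are many states, one approximates the value function by a combination of $d$ known features, whose coefficients solve a projected Bellman equation. TD learning [Sut88, TVR97] and its relatives solve this equation by repeatedly evaluating its residual, the TD operator.

Li, Lan and Pananjady [LLP21] separate the cost of such methods into two parts. The *sample complexity* measures how much data is needed to control the noise. The *oracle complexity* measures how many operator evaluations are needed even without noise. When many processors collect the data and average their TD updates, each evaluation is a round of communication, and adding processors does not reduce this second cost.

Their algorithm VRFTD has instance-optimal stochastic error and makes $O(\kappa H\log(1/\epsilon))$ evaluations. They also show that $\Omega(H\log(1/\epsilon))$ evaluations are necessary in the tabular setting, provided that the iterates stay in the span of past oracle answers. This remains true when the transposed operator is available. They leave open whether a lower bound holds under function approximation, and whether the factor $\kappa$ is needed.

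The span assumption discards something that every policy evaluation algorithm has, namely the feature map. The TD operator is an unknown mixture of *known* rank-one matrices, one for each pair of states. We therefore ask:

> *How many oracle calls does policy evaluation require when the algorithm may use the features in any way it likes?*

The answer comes from two facts. In the norm defined by its symmetric part, the TD operator has size $O(\sqrt H)$. Moreover, about $k$ calls suffice to learn all but a fraction $\sqrt{\log D/k}$ of it in spectral norm, essentially regardless of $d$. An iterative method then pays only for the part not learned. The total cost $k+\sqrt{H\log D/k}$ is smallest at $k\approx(H\log D)^{1/3}$, and we show that no algorithm improves on this.

### 1.1 Related work

Lower bounds of order $H$ under span assumptions appear in [LLP21] and, for value iteration, in [GGC23]. Oracle lower bounds for general linear systems go back to Nemirovsky [Nem92]. Randomized algorithms are treated in [BHSW20, CDLLN24, DEM26]. Those bounds use rotation-invariant ensembles and do not address matrices generated by a known feature map on a limited number of states. Our random matrix argument uses their method of exposing a matrix one query at a time. The statement closest to our Proposition 2 is due to Wu and Fang [WF26], who prove a randomized lower bound, linear in the dimension, for indefinite systems. We give a separate proof of the skew-symmetric version that we need.

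On the algorithmic side, the symmetric part of the TD operator is known to be a discounted Dirichlet form [Oll18, LO21]. Preconditioning by the symmetric part is classical [CG76, Wid78]. Jambulapati and co-authors [JSS18, JLMSST23] recover a spectral approximation of a positive definite matrix from a known dictionary with polylogarithmically many matrix–vector products. The first stage of our algorithm follows their homotopy. Combining these ideas leads to about $\sqrt H$ calls. Going below $\sqrt H$ requires learning the skew-symmetric part to polynomially small error at the optimal rate.

Karmarkar, O'Carroll and Sidford [KOS26] balance model learning against iteration to solve matrix games with $\tilde O(\epsilon^{-2/3})$ products, matching lower bounds of Kornowski and Shamir. We use the same balance. Their learning step is analyzed in Frobenius norm, which here would give $(Hd)^{1/3}$ calls. Replacing $d$ by $\log D$ is the main step in our upper bound. Learning structured matrices in Frobenius norm is also studied in [AAC+25].

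### 1.2 Contributions and organization

- **Lower bounds.** For $H^3\le D\le e^{\sqrt H}$, every randomized algorithm needs $\Omega(\min\{d,(H\log D)^{1/3}\})$ calls, even with orthonormal features. A second construction shows that the additive term $\log D$ is also necessary (Theorem 1).
- **A matching algorithm.** We give an algorithm that makes $\tilde O((H\log D)^{1/3}+\log D)$ calls. Only $\tilde O(\log D)$ of them use the adjoint (Theorem 2). It rests on a general result on learning a matrix in spectral norm (Proposition 1).
- **Sampled data.** On i.i.d. or Markovian observations, the same algorithm has the instance-optimal stochastic error, with leading constant arbitrarily close to one. Its number of calls does not depend on the mixing time (Theorem 3).

Section 2 sets up the problem, Sections 3–5 state the results, and Section 6 contains the proofs.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For matrices, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|_q$ is the Schatten $q$-norm, $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $X^+$ is the pseudoinverse. For $K\succ0$, let
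$$\|x\|_K^2=x^\top Kx,\qquad \|X\|_{[K]}=\|K^{-1/2}XK^{-1/2}\|.$$
If $K\succeq K'$, then $\|X\|_{[K]}\le\|X\|_{[K']}$. The letters $c,C$ denote positive universal constants that may change from line to line. A tilde on $O$ or $\Theta$ hides polylogarithmic factors in $d,H,\kappa$ and the inverse accuracy and failure probability. It never hides powers of $\log D$.

## 2 Background and problem setting

### 2.1 Markov reward processes and linear function approximation

A Markov reward process (MRP) on $[D]$ has an irreducible aperiodic transition matrix $P$, rewards $R(s,s')$ and a discount factor $\gamma\in(0,1)$. Let $\pi$ be the stationary distribution and $\Pi=\operatorname{diag}(\pi)$. The feature vectors $\psi(s)\in\mathbb R^d$ are the columns of a matrix $\Psi$. For $s\sim\pi$ and $s'\sim P(s,\cdot)$, define
$$B=\mathbb E[\psi(s)\psi(s)^\top],\qquad A=\mathbb E[\psi(s)(\psi(s)-\gamma\psi(s'))^\top],\qquad b=\mathbb E[R(s,s')\psi(s)].\tag{1}$$
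We assume $\mu I\preceq B\preceq\beta I$ and put $\kappa=\beta/\mu$. We write $A=S+\Omega$, with $S$ symmetric and $\Omega$ skew-symmetric.

The TD operator is $g(\theta)=A\theta-b$. Its zero $\bar\theta$ gives the solution $\bar v=\Psi^\top\bar\theta$ of the projected Bellman equation. For $v=\Psi^\top\theta$ we have $\|v\|_\Pi=\|\theta\|_B$.

### 2.2 Oracle model and problem statement

An algorithm knows $\Psi,\gamma,\mu,\beta$. It learns about the MRP only through two kinds of calls at points $\theta$ of its choice:

- a *TD call* returns $g(\theta)$;
- an *adjoint call* returns $A^\top\theta$.

Since $A^\top\theta=\mathbb E[\langle\psi(s),\theta\rangle(\psi(s)-\gamma\psi(s'))]$, a sampled transition gives an unbiased estimate of either answer in $O(d)$ operations. Gradient TD methods use both [SMP+09]. Algorithms may be adaptive and randomized, with no span restriction.

Let $\epsilon_0\in(0,1)$ be a small universal constant, fixed in Section 6.2. An algorithm *solves* a family of MRPs if, on each member, its output satisfies
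$$\|\hat v-\bar v\|_\Pi^2\le\epsilon_0\|\bar v\|_\Pi^2\quad\text{with probability at least }2/3.\tag{2}$$
Let $\mathfrak Q(H,d,D,\kappa)$ be the least number of calls that suffices, for every feature matrix with at most $d$ features and $D$ states, to solve all MRPs with $I\preceq B\preceq\kappa I$.

## 3 Lower bounds in weighted $\ell_2$-norm

**Theorem 1.** *Let $\gamma\in[1/2,1)$, $d\ge1$ and $D\ge H^3$. For each part below, there are a feature matrix with at most $d$ features and $D$ states and a family of MRPs with the stated properties.*

*(a) All members have $B=I$, the same rewards and the same $S$. Any algorithm that solves the family needs at least*
$$\big\lfloor c\min\{d,\ (H\log D)^{1/3},\ \sqrt H\}\big\rfloor\quad\text{calls.}$$

*(b) All members have $I\preceq B\preceq Cd^2I$. Any algorithm that solves the family needs at least*
$$\big\lfloor c\min\{d,\ \log D/\log\log D\}\big\rfloor\quad\text{calls.}$$

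The proof is in Section 6.2.

The chains in part (a) consist of many cycles of length about $\sqrt H$, along which the feature vector rotates. A step through an angle $H^{-1/2}$ contributes about $H^{-1/2}$ to the skew part of $A$, but only $H^{-1}$ to its symmetric part. The stationary weights of the cycles can therefore encode a large Gaussian skew-symmetric matrix.

## 4 Algorithms for policy evaluation with an oracle

### 4.1 A warm-up: preconditioning by the symmetric part

For a pair of states $e=(s,s')$, define
$$x_e=\sqrt{1-\gamma^2}\,\psi(s),\qquad y_e=\psi(s)-\gamma\psi(s'),\qquad h=(1-\gamma^2)^{-1/2}\le\sqrt H.$$
All of these are known to the algorithm.

**Lemma 1.** *Let $w$ be a distribution on pairs $(s,s')$ with equal marginals, and define $A,B,S$ from $w$ as in Section 2.1. Then*
$$A=h\sum_e w_e\,x_ey_e^\top,\qquad S=\tfrac12\sum_e w_e\,(x_ex_e^\top+y_ey_e^\top),\qquad H^{-1}B\preceq S\preceq2B.\tag{3}$$

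To cover sampled data later, we let the oracle answer with a fixed pair $(\tilde A,\tilde b)$ that may differ from $(A,b)$. Write $\tilde g(\theta)=\tilde A\theta-\tilde b$ and $\tilde\theta=\tilde A^{-1}\tilde b$.

Given $K\succ0$, a skew-symmetric $\hat\Omega$ and $\Lambda\ge1$, an *epoch* starts from $\theta_{-1}=\theta_0$ and performs $T=\lceil40\Lambda\rceil$ steps of
$$(4\Lambda K+\hat\Omega)(\theta_{t+1}-\theta_t)=\hat\Omega(\theta_t-\theta_{t-1})-\tilde g(2\theta_t-\theta_{t-1}).\tag{4}$$
It returns the average of $\theta_1,\dots,\theta_T$. This is operator extrapolation [MT20, KLL22], with the known matrix $\hat\Omega$ treated implicitly. Each step makes one TD call.

**Lemma 2.** *Suppose that $\frac12(\tilde A+\tilde A^\top)\succeq K/5$ and $\|\tilde A-\hat\Omega\|_{[K]}\le2\Lambda$. Then an epoch reduces the $K$-norm distance to $\tilde\theta$ by a factor of at least two.*

Both lemmas are proved in Section 6.1. By (3) and the Cauchy–Schwarz inequality, $\|A\|_{[S]}\le2\sqrt H$. If $S$ were known, we could take $K=S$, $\hat\Omega=0$ and $\Lambda=\sqrt H$. The next subsection shows how to learn both $S$ and a much better $\hat\Omega$.

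### 4.2 Learning an operator in spectral norm

A *dictionary* is a known list of pairs $(a_i,b_i)\in\mathbb R^d\times\mathbb R^d$, $i\in[m]$. It defines the compact convex set
$$\mathcal C=\Big\{\sum_i c_ia_ib_i^\top:\ c\ge0,\ \sum_ic_ia_ia_i^\top\preceq I,\ \sum_ic_ib_ib_i^\top\preceq I\Big\}.$$
Every member of $\mathcal C$ has spectral norm at most one. We wish to learn an unknown $F^*\in\mathcal C$ from products with two fixed matrices $F_R\approx F^*$ and $F_L\approx F^{*\top}$.

Throughout, $q$ is the least integer with $q\equiv2\pmod4$ and $q\ge\max\{6,\log_2d\}$. Hence
$$\|X\|\le\|X\|_q\le2\|X\|\qquad\text{for all }X\in\mathbb R^{d\times d}.\tag{5}$$

**Algorithm 1 (spectral recovery).** The inputs are a dictionary, an accuracy $\delta$ and a failure probability $p$. Set $\hat F=0$ and $\rho=1$. While $\rho>\delta$, run the following phase.

1. Set $\mathcal C'=\{F\in\mathcal C:\|F-\hat F\|\le\rho\}$, $F_1=\hat F$, $T=400q$ and $k=\lceil C\rho^{-2}\log(mq/(\delta p))\rceil$.
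2. For $t=1,\dots,T-1$, let $\bar F_t=\frac1t\sum_{i\le t}F_i$ and define, implicitly,
$$V=\big[(\bar F_t^\top-F_L)(\bar F_t-F_R)\big]^{(q-2)/4},\qquad U=(\bar F_t-F_R)V.$$
 Draw fresh vectors $z_1,\dots,z_k\sim\mathcal N(0,I)$, compute $\hat G=\frac1k\sum_j(Uz_j)(Vz_j)^\top$, and choose
$$F_{t+1}\in\arg\min_{F\in\mathcal C'}\langle\hat G,F\rangle.$$
3. Replace $\hat F$ by $\bar F_T$ and $\rho$ by $\rho/2$.

Return $\hat F$.

**Proposition 1.** *Let $F^*\in\mathcal C$ and $\delta,p\in(0,1)$. Suppose that*
$$\max\{\|F_R-F^*\|,\ \|F_L-F^{*\top}\|\}\le\frac{\delta}{2200q}.$$
*Algorithm 1 uses at most $Cq^2\delta^{-2}\log(mq/(\delta p))$ products with $F_R$ and $F_L$. With probability at least $1-p$, it returns $\hat F\in\mathcal C$ with $\|\hat F-F^*\|\le\delta$.*

The proof is in Section 6.3. For $\delta\ge1$ the algorithm returns zero without any products, and the error bound holds trivially.

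The matrix $\hat G$ estimates the gradient of a Schatten norm of the current error. It has rank at most $k$, so as a matrix it may be far from that gradient. Its inner products with all members of $\mathcal C$ are nevertheless accurate once $k$ is of order $\rho^{-2}\log m$. Restricting to $\mathcal C'$ keeps the number of steps per phase logarithmic, so the factor $\delta^{-2}$ is paid only once.

### 4.3 The learned-model temporal difference algorithm

Define
$$\mathsf L=\log(2DH\kappa/p),\qquad\Lambda=8800q+(q^2H\mathsf L)^{1/3},\qquad\eta_0=\frac1{17600q}.$$
Products with $\tilde A$ are obtained as $\tilde g(\theta)-\tilde g(0)$.

**Algorithm 2 (learned-model TD).** The inputs are $\theta^0$ and $\epsilon,p\in(0,1)$.

1. *Learn the norm.* Set $K=4\beta I$ and $J=\lceil\log_2(2\kappa H)\rceil$. For $j=1,\dots,J$, run Algorithm 1 with accuracy $1/8$ and failure probability $p/(2J)$. Use the dictionary of all pairs $(a,a)$ with $a=K^{-1/2}x_e$ or $a=K^{-1/2}y_e$, and
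$$F_R=F_L=\tfrac12K^{-1/2}(\tilde A+\tilde A^\top)K^{-1/2}.$$
 After each run, replace $K$ by $K^{1/2}\hat FK^{1/2}+K/8+2^{1-j}\beta I$.
2. *Learn the skew part.* Run Algorithm 1 with accuracy $\Lambda/(2h)$ and failure probability $p/2$. Use the dictionary of all pairs $(K^{-1/2}x_e,K^{-1/2}y_e)$, and
$$F_R=\tfrac1{2h}K^{-1/2}\tilde AK^{-1/2},\qquad F_L=-F_R.$$
 Let $\hat\Omega$ be the skew-symmetric part of $2hK^{1/2}\hat FK^{1/2}$.
3. *Solve.* Starting from $\theta^0$, run $\lceil\log_4(8H/\epsilon)\rceil$ epochs of (4), and return the final point $\hat\theta$.

Stage 2 needs no adjoint calls, because at the accuracy sought the operator is nearly skew-symmetric.

**Theorem 2.** *Let $A,B,S$ arise from a distribution on pairs of states with equal marginals, with $\mu I\preceq B\preceq\beta I$. Suppose that $\|\tilde A-A\|_{[S]}\le\eta_0$. With probability at least $1-p$, Algorithm 2 returns $\hat\theta$ with*
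$$\|\hat\theta-\tilde\theta\|_B^2\le\epsilon\|\theta^0-\tilde\theta\|_B^2.$$
*The number of oracle calls is at most*
$$\underbrace{C(q^2H\mathsf L)^{1/3}\log(8H/\epsilon)}_{\text{TD calls only}}+\underbrace{Cq^2\mathsf L\log(2\kappa H)}_{\text{TD and adjoint calls}}.\tag{6}$$

The proof is in Section 6.4. With the exact oracle, the guarantee reads $\|\hat v-\bar v\|_\Pi^2\le\epsilon\|v^0-\bar v\|_\Pi^2$.

**Comparing the upper and lower bounds.** Theorems 1 and 2 combine into our main result.

**Corollary 1.** *Let $H\ge2$ and $D\ge H^3$, and suppose that $\log D\le\sqrt H$ or $\kappa\ge Cd^2$. Then*
$$\mathfrak Q(H,d,D,\kappa)=\tilde\Theta\big(\min\{d,\ (H\log D)^{1/3}+\log D\}\big).$$

*Proof.* The upper bound follows from (6) and the fact that $d+1$ TD calls reveal $(A,b)$. For the lower bound, note that at least one call is always needed. If $\log D\le\sqrt H$, then $\log D\le(H\log D)^{1/3}\le\sqrt H$, and Theorem 1(a) gives the claim. Otherwise $\log D$ is the larger term, and Theorem 1(b) gives at least $c\min\{d,\log D\}/\log(2d)$. ∎

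**Comparing with related work.** The bound (6) replaces the factor $\kappa H$ of VRFTD by $\tilde O((H\log D)^{1/3}+\log D)$. It also applies to the tabular hard instance of [LLP21], so the span assumption in their lower bound cannot be removed.

**Continuous state spaces.** The quantity $\log D$ may be replaced by a metric entropy. Suppose that the set of feature vectors is covered by $D$ known Euclidean balls of radius $\varepsilon\sqrt\mu$, where $\varepsilon=\eta_0/(12H)$. Rounding both states of a stationary transition to the centers gives a pair distribution with equal marginals. Its matrices satisfy
$$\|B'-B\|_{[B]}\le3\varepsilon,\qquad\|A'-A\|_{[B]}\le6\varepsilon,\qquad S'\succeq B/(2H).$$
Thus $\|A-A'\|_{[S']}\le\eta_0$, and Theorem 2 applies with bounds $\mu/2$ and $2\beta$ and with the true $A$ in the role of $\tilde A$. For Lipschitz features on a cube, $\log D$ becomes the dimension of the cube times a logarithm.

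## 5 Policy evaluation from i.i.d. and Markovian observations

Suppose that we observe $N$ transitions $\xi_i=(s_i,s_i',R(s_i,s_i'))$. They are either independent stationary transitions or consecutive transitions of a stationary trajectory. Let
$$g(\theta,\xi_i)=\big(\langle\psi(s_i)-\gamma\psi(s_i'),\theta\rangle-R(s_i,s_i')\big)\psi(s_i),$$
and let $\tilde g$ be the average of these operators. If processors hold shares of the sample, a TD or adjoint call to $\tilde g$ is one round in which each processor sends a vector in $\mathbb R^d$.

Put $\zeta_i=B^{1/2}A^{-1}g(\bar\theta,\xi_i)$ and define
$$\sigma_{\rm iid}^2=\mathbb E\|\zeta_0\|^2,\qquad\sigma_{\rm Mkv}^2=\sum_{t\in\mathbb Z}\mathbb E\langle\zeta_0,\zeta_t\rangle,$$
where the sum is along a stationary trajectory. These are the trace functionals in the instance-dependent lower bounds of [LLP21, Proposition 1] and [MPWB21].

Let $\vartheta=\max_s\psi(s)^\top B^{-1}\psi(s)$, and let $t_{\rm mix}$ be the total variation mixing time at level $1/4$. Set $\tau=1$ for i.i.d. data, and $\tau=1+t_{\rm mix}\lceil\log_2(4N/p)\rceil$ for Markovian data.

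**Theorem 3.** *Let $0<\delta\le\eta_0$ and $N\ge C\tau\vartheta H^2\delta^{-2}\log(8d\tau/p)$. Run Algorithm 2 on $\tilde g$ with failure probability $p/2$. The number of calls obeys (6), and there is an event $\mathcal E$ of probability at least $1-p$ such that*
$$\Big(\mathbb E\big[\|\hat v-\bar v\|_\Pi^2\,\mathbb I_{\mathcal E}\big]\Big)^{1/2}\le\underbrace{\sqrt\epsilon\,\|v^0-\bar v\|_\Pi}_{\text{deterministic error}}+\underbrace{\frac{1+\sqrt\epsilon}{1-\delta}\cdot\frac{\sigma_N}{\sqrt N}}_{\text{stochastic error}}.$$
*Here $\sigma_N^2=\sigma_{\rm iid}^2$ for i.i.d. data, and $\sigma_N^2=\sigma_{\rm Mkv}^2+Ct_{\rm mix}^2\sigma_{\rm iid}^2/N$ for Markovian data.*

The proof is in Section 6.5. Its statistical part is a standard perturbation argument for the least-squares TD estimator [BB96]; the new content is the number of calls. Up to logarithms, the sample size requirement has the same dependence on $H$ and $t_{\rm mix}$ as that of VRFTD, and the algorithm does not need to know $t_{\rm mix}$. Unlike VRFTD, it reuses its sample, and its guarantee holds on a high-probability event.

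## 6 Proofs

### 6.1 Preliminary supporting lemmas

**Proof of Lemma 1.** The formula for $A$ is its definition. Let $X=\mathbb E[\psi(s)\psi(s')^\top]$, so that $2S=2B-\gamma(X+X^\top)$. Since the marginals agree,
$$\sum_ew_ey_ey_e^\top=(1+\gamma^2)B-\gamma(X+X^\top),\qquad\sum_ew_ex_ex_e^\top=(1-\gamma^2)B.$$
Adding these gives the formula for $S$. Finally, $|\theta^\top X\theta|\le\theta^\top B\theta$ by Cauchy–Schwarz, so $(1-\gamma)B\preceq S\preceq(1+\gamma)B$. ∎

**Proof of Lemma 2.** Change coordinates so that $K=I$. Put $E=\tilde A-\hat\Omega$, $u_t=\theta_t-\tilde\theta$ and $\Delta_t=\theta_t-\theta_{t-1}$. Then (4) reads
$$4\Lambda\Delta_{t+1}+\tilde Au_{t+1}-E\Delta_{t+1}+E\Delta_t=0.$$
Take the inner product with $u_{t+1}$ and use
$$2\langle\Delta_{t+1},u_{t+1}\rangle=\|u_{t+1}\|^2-\|u_t\|^2+\|\Delta_{t+1}\|^2,$$
$$\langle E\Delta_t,u_{t+1}\rangle\ge\langle E\Delta_t,u_t\rangle-\Lambda\|\Delta_t\|^2-\Lambda\|\Delta_{t+1}\|^2.$$
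This gives $\Phi_{t+1}+\frac15\|u_{t+1}\|^2\le\Phi_t$, where
$$\Phi_t=2\Lambda\|u_t\|^2-\langle E\Delta_t,u_t\rangle+\Lambda\|\Delta_t\|^2\ge0.$$
Therefore $\frac1T\sum_{t=1}^T\|u_t\|^2\le\frac{10\Lambda}T\|u_0\|^2\le\frac14\|u_0\|^2$. Jensen's inequality finishes the proof. ∎

Let $G_n$ denote the $n\times n$ skew-symmetric matrix with independent $\mathcal N(0,1)$ entries above the diagonal. Its law is invariant under orthogonal conjugation.

**Lemma 3.**

*(a) A fixed submatrix of $G_n$ with at most $k$ rows and $k$ columns has norm at most $6\sqrt k$, except with probability $2e^{-2k}$.*

*(b) For even $n$ and $t>0$, $\ \mathbb P(\|G_n^{-1}\|_F\ge t\sqrt n)\le9/t$.*

*(c) For odd $n\ge3$, the kernel of $G_n$ is almost surely spanned by one unit vector $u$. With probability at least $0.95$, $\|G_n^+e_1\|\le C\sqrt n\,|u_1|$.*

*Proof.* (a) Write $G_n=(X-X^\top)/\sqrt2$, where $X$ has independent standard Gaussian entries. A submatrix of $X$ of the given size has norm above $4\sqrt k$ with probability at most $e^{-2k}$. Apply this to the two submatrices involved.

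(b) Write
$$G_n=\begin{pmatrix}0&y^\top\\-y&G'\end{pmatrix}.$$
The block $G'$ has odd size, so it has a unit kernel vector $u'$, independent of $y$. Since $G_n(0,u')=\langle y,u'\rangle e_1$, we have $\|G_n^{-1}e_1\|=1/|\xi|$ for a standard Gaussian $\xi$. By rotation invariance, an independent $z\sim\mathcal N(0,I_n)$ satisfies
$$\mathbb P(\|G_n^{-1}z\|\ge s)=\mathbb P(|\xi|\le\|z\|/s)\le0.8\sqrt n/s.$$
Given $G_n$, the Paley–Zygmund inequality shows that $\|G_n^{-1}z\|\ge\frac12\|G_n^{-1}\|_F$ with probability at least $3/16$. Taking $s=t\sqrt n/2$ proves the claim. This use of a Gaussian test vector follows [SST06].

(c) The Hermitian matrix $\mathrm iG_n$ has symmetric spectrum, and its principal submatrix $\mathrm iG_{n-1}$ is almost surely invertible. By eigenvalue interlacing, the kernel is a line and $\|G_n^+\|_F\le\|G_{n-1}^{-1}\|_F$. Each of the following events then has probability at least $0.99$:

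- $\|G_n^+\|_F\le C\sqrt n$, by (b);
- $\|G_n^+e_1\|^2\le100\|G_n^+\|_F^2/n$, by exchangeability of the coordinates and Markov's inequality;
- $|u_1|\ge c/\sqrt n$, because the kernel is a uniformly random line.

Together they give the claim. ∎

### 6.2 Proof of Theorem 1

The proof has three ingredients. The first says that the kernel of $G_n$ is hard to locate.

**Proposition 2.** *Let $\epsilon_1=10^{-6}$, and let $n$ be odd and at least a universal constant $n_0$. Consider a randomized algorithm that makes at most $n/400$ products with $G_n$. The probability that it returns a nonzero $z$ with*
$$\|z-\langle u,z\rangle u\|\le\epsilon_1|\langle u,z\rangle|\tag{7}$$
*is at most $1/5$.*

The other two realize given matrices as TD operators. In both, the features do not depend on the matrix being realized.

**Lemma 4.** *Let $\gamma\ge1/2$ and $1\le k\le n$. Partition $[n]$ into $m=\lceil n/k\rceil$ groups of size at most $k$. There are a number $a>0$, rewards, and features in $\mathbb R^n$ on at most $8m^24^k\sqrt H$ states with the following property. For every skew-symmetric $X$ whose $m^2$ blocks have norm at most $\sqrt H/(30m)$, some transition matrix with positive entries gives*
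$$B=I,\qquad A=a(I+X),\qquad b=ae_1.$$

**Lemma 5.** *For $n\ge1$ and $\kappa\ge1$, there are features in $\mathbb R^n$ on at most $(2\sqrt{2\kappa n}+5)^n$ states with the following property. For every $X$ with $I\preceq X\preceq\kappa I$, some MRP gives $A=B=X$ and $b=e_1$.*

We first deduce the theorem from these three statements.

*The reduction.* Let $n\ge n_0$ be odd and $G=G_n$. Put $\epsilon_2=\epsilon_1/6$ and $\epsilon_0=\epsilon_2^2$. By Lemma 3(c), there is a universal $C_1$ such that, for $\alpha=C_1\sqrt n$,
$$\|G^+e_1\|\le\alpha\epsilon_2|u_1|\tag{8}$$
with probability at least $0.95$. Consider the systems
$$\text{(a)}\ \ A=a(I+\alpha G),\ b=ae_1,\ B=I;\qquad\text{(b)}\ \ A=B=I+\alpha^2G^\top G,\ b=e_1.$$
In both, an oracle call can be answered with at most two products with $G$. In both, $B\succeq I$ and $\|u\|_B=1$. With $e_\perp=e_1-u_1u$, both also satisfy
$$\|\bar\theta-u_1u\|_B^2=e_\perp^\top(I+\alpha^2G^\top G)^{-1}e_\perp\le\alpha^{-2}\|G^+e_1\|^2.$$
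On the event (8), an output meeting the error bound in (2) therefore obeys
$$\|\hat\theta-u_1u\|\le\epsilon_2(1+\epsilon_2)|u_1|+\epsilon_2|u_1|\le3\epsilon_2|u_1|.$$
Since $u_1\ne0$ almost surely, this implies (7) for $z=\hat\theta$.

Suppose that, with probability at least $0.95$, the system is realized by an MRP on a fixed feature matrix. An algorithm that solves all these MRPs then achieves (7) with probability at least $\frac23\cdot0.9>\frac15$. By Proposition 2, it needs more than $n/800$ calls.

It remains to choose $n$. If the value chosen below is not at least a large universal constant, the bound in the theorem is zero for small enough $c$.

*Part (a).* Let $n$ be the largest odd integer at most $c_1\min\{d,(H\log D)^{1/3},\sqrt H\}$, for a small universal $c_1$. Let $k=\min\{n,\lfloor\frac13\log D\rfloor\}$. Since $D\ge H^3$, Lemma 4 uses at most $8c_1^2H^{3/2}D^{1/2}\le D$ states.

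Either $k=n$ and $m=1$, or $k\ge\log H-1\ge\log n+2$. In both cases $2m^2e^{-2k}\le0.05$. So with probability at least $0.95$, every block of $\alpha G$ has norm at most $6C_1\sqrt{nk}$. Since $m\le2n/k$, Lemma 4 applies to $X=\alpha G$ provided that
$$(360C_1)^2n^3\le Hk.$$
For small $c_1$, this follows from $n^2\le c_1^2H$ when $k=n$, and from $n^3\le c_1^3H\log D\le6c_1^3Hk$ otherwise. All the resulting MRPs have $S=aI$ and the same rewards.

*Part (b).* Let $n$ be the largest odd integer at most $\min\{d,\log D/(2\log\log D)\}$. By Lemma 3(a), with probability at least $0.95$ we have $I\preceq I+\alpha^2G^\top G\preceq\kappa I$ for $\kappa=1+36C_1^2n^2$. For large $n$, Lemma 5 uses at most $n^{2n}\le D$ states. ∎

#### 6.2.1 Proof of Proposition 2

The matrix $G_n$ is singular and $G_{n+1}$ is not. We show that a small number of products cannot distinguish the two.

*Step 1: queries do not span a near-null vector.* Suppose that an algorithm adaptively queries orthonormal vectors $v_1,\dots,v_k$, with $k\le n/100$, and receives $y_i=G_nv_i$. We claim that
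$$\mathbb P\Big(\sigma_{\min}[y_1,\dots,y_k]\le\frac1{200\sqrt n}\Big)\le\frac1{10}.\tag{9}$$
Condition on the algorithm's random seed. Define
$$V_i=\operatorname{span}(v_1,\dots,v_i),\qquad W_i=V_i+\operatorname{span}(y_1,\dots,y_{i-1}),\qquad n_i=\dim W_i<2k.$$
The first $i-1$ answers determine $G_n$ except for its compression to $V_{i-1}^\perp$. By induction and rotation invariance, that compression is conditionally a fresh Gaussian skew-symmetric matrix. Hence
$$y_i=-\sum_{j<i}\langle y_j,v_i\rangle v_j+\xi_i+\chi_i\omega_i,\tag{10}$$
where, given the past, the following are independent:

- $\xi_i$ is standard Gaussian in $W_i\cap V_i^\perp$;
- $\omega_i$ is uniform on the unit sphere of $W_i^\perp$;
- $\chi_i^2$ is chi-square with $n-n_i$ degrees of freedom.

Define a *modified process* by (10), but with $n+1-n_i$ degrees of freedom for $\chi_i^2$. The Kullback–Leibler divergence between chi-square laws with $2x$ and $2x+1$ degrees of freedom is
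$$\log\Gamma(x+\tfrac12)-\log\Gamma(x)-\tfrac12(\log\Gamma)'(x)\le\tfrac18(\log\Gamma)''(x)\le\frac1{8(x-1)}.$$
For $2x=n-n_i$ this is at most $1/(2n)$. By the chain rule and Pinsker's inequality, the two transcripts are within total variation distance $\sqrt{k/(4n)}\le1/20$.

We now generate the modified process from $G_{n+1}$. We maintain a linear isometry $\iota$, from the span of past queries and answers into $\mathbb R^{n+1}$, such that $G_{n+1}\iota v_j=\iota y_j$ for all past $j$.

At step $i$, extend $\iota$ isometrically to $W_i$ using only the past, and query $G_{n+1}\iota v_i$. By (10) in dimension $n+1$, the answer is
$$\iota\Big(-\sum_{j<i}\langle y_j,v_i\rangle v_j+\xi_i\Big)+\chi_i\omega_i'.$$
Here $\omega_i'$ is a unit vector orthogonal to $\iota W_i$, and $(\xi_i,\chi_i)$ has the law required by the modified process. Draw $\omega_i$ independently and uniformly from the unit sphere of $W_i^\perp\subset\mathbb R^n$. Set $\iota\omega_i=\omega_i'$ and define $y_i$ by (10). This preserves the invariant.

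In the modified process, therefore, $\sigma_{\min}[y_1,\dots,y_k]\ge\sigma_{\min}(G_{n+1})$. By Lemma 3(b), the latter is at most $1/(200\sqrt n)$ with probability at most $1/20$. Adding the total variation distance proves (9).

*Step 2: a solution of (7) yields a near-null vector.* Let $j$ be the largest odd integer at most $n/400$, so that $j\ge n/800$. Let $T_j$ be the Chebyshev polynomial of degree $j$, and put $f(x)=T_j(x)/(xT_j'(0))$. Then $f$ is an even polynomial of degree $j-1$, with $f(0)=1$ and $|xf(x)|\le1/j$ on $[-1,1]$.

Given the output $z$, compute the real vector $z'=f(\mathrm iG_n/(6\sqrt n))z$ and then query $z'$. The total number of products is at most $n/100$. By Gram–Schmidt we may take all queries to be orthonormal, with $z'$ in their span.

If (7) holds and $\|G_n\|\le6\sqrt n$, then $\langle u,z'\rangle=\langle u,z\rangle\ne0$ and
$$\|G_nz'\|\le\frac{6\sqrt n}j\,\epsilon_1|\langle u,z\rangle|\le\frac{4800\epsilon_1}{\sqrt n}\|z'\|\le\frac{\|z'\|}{200\sqrt n}.$$
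By (9) and Lemma 3(a), the probability of (7) is at most $\frac1{10}+2e^{-2n}\le\frac15$. ∎

#### 6.2.2 Proof of Lemma 4

In this proof $\pi$ is the circle constant, and the stationary distribution is called $\nu$. Let $\ell=\lceil2\pi\sqrt H\rceil\le8\sqrt H$ and $\varphi=2\pi/\ell$.

*States and features.* A state is a tuple $(i,j,\sigma,\sigma',t)$. Here $i,j\in[m]$ and $t\in\mathbb Z/\ell\mathbb Z$. The vectors $\sigma$ and $\sigma'$ are sign vectors on groups $i$ and $j$, extended by zeros to $\mathbb R^n$. The feature vector is
$$\psi=\sqrt m\,\big(\sigma\cos(t\varphi)+\sigma'\sin(t\varphi)\big).$$

*Stationary distribution.* Let $Z$ be skew-symmetric with blocks $Z_{ij}$ of norm at most $1/2$. We use the sign-rounding device from Krivine's proof of Grothendieck's inequality [Kri79]. Let $Y_{ij}$ be the entrywise sine of $\pi Z_{ij}/2$. The spectral norm is submultiplicative for entrywise products, so the sine series gives $\|Y_{ij}\|\le\sinh(\pi/4)<1$.

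Under $\nu$, the indices $i,j,t$ are independent and uniform. Given them, $(\sigma,\sigma')$ is the sign pattern of a centered Gaussian vector with covariance
$$\begin{pmatrix}I&Y_{ij}\\Y_{ij}^\top&I\end{pmatrix}\succ0.$$
Every state has positive probability. The signs of two standard Gaussians with correlation $\varrho$ have correlation $\frac2\pi\arcsin\varrho$. Hence
$$\mathbb E[\sigma\sigma^\top]=\mathbb E[\sigma'\sigma'^\top]=I/m,\qquad\mathbb E[\sigma\sigma'^\top]=Z/m^2.$$

*Transitions.* With probability $\gamma$ the chain increases $t$ by one. Otherwise it draws a fresh state from $\nu$. This kernel is positive and has stationary distribution $\nu$. Averaging over $t$ gives $\mathbb E\psi=0$, $B=I$ and
$$\mathbb E[\psi(s)\psi(s')^\top]=\frac{\gamma m}2\,\mathbb E\big[\cos\varphi\,(\sigma\sigma^\top+\sigma'\sigma'^\top)+\sin\varphi\,(\sigma\sigma'^\top-\sigma'\sigma^\top)\big]=\gamma\Big(\cos\varphi\,I+\frac{\sin\varphi}mZ\Big).$$
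Therefore
$$A=aI-\frac{\gamma^2\sin\varphi}mZ,\qquad a=1-\gamma^2\cos\varphi.$$
Since $H\ge2$, we have $a\le2/H+\varphi^2/2\le3/H$ and $\gamma^2\sin\varphi\ge1/(5\sqrt H)$. So $Z=-amX/(\gamma^2\sin\varphi)$ has blocks of norm at most $1/2$, and this choice gives $A=a(I+X)$. The reward $R(s,s')=a\langle\psi(s),e_1\rangle$ gives $b=ae_1$. ∎

#### 6.2.3 Proof of Lemma 5

Let $M=\lceil\sqrt{2\kappa n}\rceil+1$. The states are the points of $\{-M,\dots,M\}^n$, and $\psi(s)=s$.

Every $X_0$ with $I/2\preceq X_0\preceq2\kappa I$ is the covariance of a centered distribution on this grid. To construct it, start from $(X_0-I/4)^{1/2}\sigma$, where $\sigma$ is a uniform sign vector. Its coordinates are at most $\sqrt{2\kappa n}$ in absolute value. Round them independently and without bias to adjacent integers. This adds to the covariance a diagonal matrix with entries in $[0,1/4]$. Then add independent symmetric $\{-1,0,1\}$-valued variables that raise each of these entries to $1/4$.

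The uniform distribution on the grid has covariance $\lambda I$ for some $\lambda$. For small $\varepsilon>0$, apply the construction to $X_0=(X-\varepsilon\lambda I)/(1-\varepsilon)$ and mix in the uniform distribution with weight $\varepsilon$. The result is a centered distribution with full support and covariance $X$.

Let the chain draw every state independently from this distribution. Then $A=B=X$. The reward $R(s,s')=\langle\psi(s),X^{-1}e_1\rangle$ gives $b=e_1$. ∎

### 6.3 Proof of Proposition 1

Initially $\|\hat F-F^*\|\le1$. We show that a phase which starts with $\|\hat F-F^*\|\le\rho$ ends with error at most $\rho/2$. The argument is of the approachability type [Bla56], with a Schatten norm as the potential.

In such a phase $F^*\in\mathcal C'$, and (5) gives $\|F-F^*\|_q\le4\rho$ for all $F\in\mathcal C'$. Put $\eta=\rho/(2200q)$, which bounds the errors of $F_R$ and $F_L$. Fix a step $t$ and write
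$$E=\bar F_t-F^*,\qquad r=\|E\|_q,\qquad G=E(E^\top E)^{q/2-1},\qquad\Delta=F_{t+1}-F^*.$$

*Step 1: the sketch is accurate on all of $\mathcal C$.* The matrices $U,V$ are determined before the vectors $z_j$ are drawn, and
$$a_i^\top\hat Gb_i=\frac1k\sum_j\langle U^\top a_i,z_j\rangle\langle V^\top b_i,z_j\rangle.$$
The summands are independent, with mean $a_i^\top UV^\top b_i$ and sub-exponential norm at most $C\|U^\top a_i\|\|V^\top b_i\|$. By Bernstein's inequality, except with probability $2me^{-ck\rho^2}$,
$$|a_i^\top(\hat G-UV^\top)b_i|\le\frac\rho{48}\|U^\top a_i\|\,\|V^\top b_i\|\qquad\text{for all }i.$$
The whole algorithm has at most $400q\lceil\log_2(1/\delta)\rceil$ steps. By the choice of $k$, these bounds hold at every step with probability at least $1-p$. Assume that they do.

For $F=\sum_ic_ia_ib_i^\top\in\mathcal C$, the constraints defining $\mathcal C$ give
$$\sum_ic_i\|U^\top a_i\|^2\le\|U\|_F^2,\qquad\sum_ic_i\|V^\top b_i\|^2\le\|V\|_F^2.$$
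By Cauchy–Schwarz, $|\langle\hat G-UV^\top,F\rangle|\le\frac\rho{48}\|U\|_F\|V\|_F$ for every $F\in\mathcal C$. The choice of $F_{t+1}$ gives $\langle\hat G,\Delta\rangle\le0$. Hence
$$\langle UV^\top,\Delta\rangle\le\frac\rho{24}\|U\|_F\|V\|_F.\tag{11}$$

*Step 2: comparison with the exact gradient.* We claim that
$$r^{2-q}\langle G,\Delta\rangle\le\frac{\rho r}4+24q\eta\rho,\tag{12}$$
where the left side is read as zero if $r=0$. If $r<2q\eta$, Hölder's inequality for Schatten norms bounds the left side by $r\|\Delta\|_q\le8q\eta\rho$.

Suppose instead that $r\ge2q\eta$, so that $(r+2\eta)^j\le3r^j$ for $j\le q$. Each factor of $U$ and $V$ is within $2\eta$ of $E$ or $E^\top$ in Schatten $q$-norm. The matrix $U$ has $q/2$ factors and $V$ has $q/2-1$. Using $\|I\|_q\le2$, Hölder's inequality gives
$$\|U\|_F\|V\|_F\le(r+2\eta)^{q/2}\cdot2(r+2\eta)^{q/2-1}\le6r^{q-1}.$$
The product $UV^\top$ has $q-1$ factors, each within $2\eta$ of the corresponding factor of $G$. Replacing them one at a time gives
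$$|\langle UV^\top-G,\Delta\rangle|\le2(q-1)\eta\,(r+2\eta)^{q-2}\|\Delta\|_q\le24q\eta\rho\,r^{q-2}.$$
Combining these two bounds with (11) proves (12).

*Step 3: the recursion.* The Ball–Carlen–Lieb inequality [BCL94] states that, for $q\ge2$,
$$\|X+Y\|_q^2+\|X-Y\|_q^2\le2\|X\|_q^2+2(q-1)\|Y\|_q^2.$$
Thus $s\mapsto\|X+sY\|_q^2-(q-1)s^2\|Y\|_q^2$ is concave and lies below its tangent at zero. Take $X=tE$ and $Y=\Delta$. The gradient of $\|\cdot\|_q^2$ at $tE$ is $2tr^{2-q}G$. With $Z_t=t\|\bar F_t-F^*\|_q$, inequality (12) yields
$$Z_{t+1}^2\le Z_t^2+\frac\rho2Z_t+48tq\eta\rho+16q\rho^2\le\Big(Z_t+\frac\rho4\Big)^2+25q\rho^2.$$
The last step uses $t\le400q$ and the value of $\eta$. Since $Z_1\le2\rho$, induction gives
$$Z_t\le\frac{\rho t}4+5\rho\sqrt{qt}.$$
At $t=T=400q$ this shows $\|\bar F_T-F^*\|\le\rho/2$. Also $\bar F_T\in\mathcal C$ by convexity.

Each step uses $kq/2$ products, so a phase uses at most $200q^2k$. The values of $\rho^{-2}$ increase geometrically and stay below $\delta^{-2}$. Summing over the phases gives the stated count. ∎

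### 6.4 Proof of Theorem 2

We verify the hypotheses of Proposition 1 for each run of Algorithm 1, assuming that the earlier runs succeeded. A union bound then gives total failure probability at most $p$.

*Stage 1.* Let $\lambda_j=2^{1-j}\beta$, and let $K_j$ be the matrix after $j$ runs. We show by induction that
$$S+\lambda_jI\preceq K_j\preceq2(S+\lambda_jI).\tag{13}$$
This holds for $K_0=4\beta I$, because $0\preceq S\preceq2\beta I$.

Assume (13) for $K=K_{j-1}$. By (3) and $S\preceq K$, the matrix $F^*=K^{-1/2}SK^{-1/2}$ lies in $\mathcal C$, with coefficients $w_e/2$. The errors of $F_R$ and $F_L$ are at most $\eta_0=\frac{1/8}{2200q}$. So Proposition 1 applies, and the symmetric matrix $\hat S=K^{1/2}\hat FK^{1/2}$ satisfies $-K/8\preceq\hat S-S\preceq K/8$. Consequently
$$S+\lambda_jI\preceq K_j\preceq S+\lambda_jI+K/4.$$
Since $K\preceq4(S+\lambda_jI)$, this proves (13).

At the end, $\lambda_JI\preceq(\mu/H)I\preceq S$ by (3). Hence the final matrix satisfies
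$$S\preceq K\preceq4S.\tag{14}$$
The dictionaries have $2D^2$ elements, and $q\le C\mathsf L$ because $d\le D$. This stage therefore uses at most $Cq^2\mathsf L\log(2\kappa H)$ calls.

*Stage 2.* By (3) and (14), the matrix $F^*=\frac1{2h}K^{-1/2}AK^{-1/2}$ lies in $\mathcal C$, again with coefficients $w_e/2$. We have
$$\|F_R-F^*\|\le\frac{\eta_0}{2h},\qquad\|F^*+F^{*\top}\|=\frac{\|S\|_{[K]}}h\le\frac1h.$$
So both $F_R$ and $F_L=-F_R$ have error at most $2/h$. Since $\Lambda\ge8800q$, this is at most $\delta/(2200q)$ for $\delta=\Lambda/(2h)$.

Proposition 1 gives $\|\hat F-F^*\|\le\Lambda/(2h)$. Taking skew-symmetric parts does not increase the norm, so
$$\|\hat\Omega-\Omega\|_{[K]}\le\Lambda.\tag{15}$$
This stage uses at most $Cq^2H\mathsf L/\Lambda^2\le C\Lambda$ TD calls.

*Stage 3.* By (14) and (15),
$$\tfrac12(\tilde A+\tilde A^\top)\succeq(1-\eta_0)S\succeq K/5,\qquad\|\tilde A-\hat\Omega\|_{[K]}\le\eta_0+1+\Lambda\le2\Lambda.$$
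Thus $\tilde A$ is invertible and Lemma 2 applies. By (3) and (14), $H^{-1}B\preceq K\preceq8B$. After $j$ epochs, the squared $B$-norm error is therefore at most $8H4^{-j}$ times its initial value. This gives the stated accuracy with at most $C\Lambda\log(8H/\epsilon)$ TD calls.

Finally, $q\le C\mathsf L$ implies $\Lambda\le C(q^2H\mathsf L)^{1/3}$, and (6) follows. ∎

### 6.5 Proof of Theorem 3

We first show that, with probability at least $1-p/2$,
$$\|\tilde A-A\|_{[B]}\le\delta/H.\tag{16}$$
Let $X_i=B^{-1/2}\psi(s_i)(\psi(s_i)-\gamma\psi(s_i'))^\top B^{-1/2}$. Then $\|X_i\|\le2\vartheta$, and both $\mathbb E[X_iX_i^\top]$ and $\mathbb E[X_i^\top X_i]$ are at most $4\vartheta I$. By the matrix Bernstein inequality [Tro12], an average of $N'$ independent copies deviates from its mean by more than $x\in(0,1]$ with probability at most $2d\exp(-cN'x^2/\vartheta)$. This proves (16) for i.i.d. data.

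For a trajectory, split the indices into residue classes modulo $\tau$. From any state, the chain is within total variation $p/(4N)$ of stationarity after $\tau-1$ steps. A class with $N'$ members is therefore within $N'p/(4N)$ of an independent sample. Apply the Bernstein bound to each class with failure probability $p/(4\tau)$. The total failure probability is at most $p/2$. Since $\tilde A$ is a convex combination of the class averages, (16) follows.

By (3), inequality (16) implies $\|\tilde A-A\|_{[S]}\le\delta\le\eta_0$. So Theorem 2 applies conditionally on the sample. Let $\mathcal E$ be the event that (16) holds and the algorithm succeeds.

Put $\bar\zeta=\frac1N\sum_i\zeta_i$. From $\tilde g(\bar\theta)=\tilde A(\bar\theta-\tilde\theta)$ we obtain
$$B^{1/2}(\bar\theta-\tilde\theta)=\big(I+B^{1/2}A^{-1}(\tilde A-A)B^{-1/2}\big)^{-1}\bar\zeta.$$
Since $S\succeq B/H$, we have $\|B^{1/2}A^{-1}B^{1/2}\|\le H$. Hence $\|\tilde\theta-\bar\theta\|_B\le\|\bar\zeta\|/(1-\delta)$ under (16). On $\mathcal E$, the triangle inequality gives
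$$\|\hat v-\bar v\|_\Pi\le\sqrt\epsilon\,\|v^0-\bar v\|_\Pi+\frac{1+\sqrt\epsilon}{1-\delta}\|\bar\zeta\|.$$

The vectors $\zeta_i$ are centered, so $N\,\mathbb E\|\bar\zeta\|^2=\sigma_{\rm iid}^2$ for i.i.d. data. For a trajectory, let $c_t=\mathbb E\langle\zeta_0,\zeta_t\rangle$. Ibragimov's inequality [Ibr62] bounds a correlation by twice the square root of the uniform mixing coefficient. Applied coordinatewise, it gives
$$|c_t|\le2\cdot2^{-\lfloor(|t|-1)/t_{\rm mix}\rfloor/2}\,\sigma_{\rm iid}^2\qquad(t\ne0).$$
Therefore
$$N\,\mathbb E\|\bar\zeta\|^2=\sum_{|t|<N}\Big(1-\frac{|t|}N\Big)c_t\le\sigma_{\rm Mkv}^2+\frac1N\sum_{t\in\mathbb Z}|t|\,|c_t|\le\sigma_N^2.$$
Minkowski's inequality completes the proof. ∎

## 7 Discussion

Corollary 1 characterizes the oracle complexity of policy evaluation with linear function approximation in terms of the horizon, the number of features and the number of states. It answers the question of [LLP21] for general algorithms. A polynomial lower bound in the horizon does hold under function approximation, its exponent is $1/3$, and a polynomial dependence on the condition number can be traded for an additive $\log D$. Theorem 3 shows that this number of calls is compatible with instance-optimal stochastic error.

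Several questions are not settled here.

- Algorithm 2 solves semidefinite programs with up to $2D^2$ variables and has large constants. It is not a practical substitute for TD learning on large state spaces. It would be useful to find feature classes for which the recovery step is cheap.
- Stage 1 makes $\tilde O(\log D)$ adjoint calls. They are unnecessary if a matrix satisfying (14) is supplied, but we do not know whether they can always be avoided.
- Our lower bound uses many more states than features, so it does not apply to the tabular case.
- The lower bound is proved at constant accuracy, and we have not determined the exact power of $\log(1/\epsilon)$.
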